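# BANACH LIMITS OF HALPERN ITERATES AND A SHARP APPROXIMATION RATIO IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping on a real Hilbert space $H$ with fixed point set $F\ne\emptyset$, and let $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$, where $\alpha_n\to0$ and $\sum\alpha_n=\infty$. This sequence may diverge, but its Banach limits are fixed points. We ask which fixed points occur. Suppose that the steps are within relative error $\theta\in[0,1]$ of a sequence satisfying the perturbed control condition; for $\theta=1$ this is no restriction. If $\theta<1$ or $\dim H<\infty$, then, as $T$ and the steps vary with $F$ and $u$ fixed, the Banach limits are exactly the points $m\in F$ such that
$$\langle u-m,p-m\rangle\le\frac{\theta^2}{4}\operatorname{dist}(u,\overline{\operatorname{aff}}\,F)^2,\qquad p\in F.$$
They minimize $\|x-u\|^2$ over $F$ up to an explicit sharp factor, which increases with $\theta$ from $1$ to $4/3$. For $\theta=1$ in infinite dimensions, at least one Banach limit still obeys these bounds, but another can lose a factor $25/18$.

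*2020 Mathematics Subject Classification.* 47H09, 47H25, 47J20, 47J26.

*Key words and phrases.* Halpern iteration, Banach limit, perturbed control condition, approximation ratio, variational inequality, Riesz product.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $T:H\to H$ be a nonexpansive mapping whose fixed point set $F=F(T)$ is nonempty. Jung [8] studied the problem
$$\min_{x\in F}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\tag{1.1}$$
where $A$ is strongly positive and $h'=\gamma f$ for a contraction $f$, by means of the algorithm
$$x_{n+1}=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))Tx_n.\tag{1.2}$$
He starts from a strict pseudocontraction on a closed subspace. The mapping actually iterated is a nonexpansive self-mapping of that subspace with the same fixed points, so (1.2) covers his setting. For $\mu=0$ and $f=0$, the solution of (1.1) is the metric projection $q=P_Fu$, and (1.2) is Halpern's algorithm [6]
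$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.\tag{1.3}$$

The basic conditions on the steps are

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$.

They give $x_n\to q$ in (1.3) when $T$ is averaged [14] or strongly nonexpansive [12], but not in general [15]. Wittmann [17] obtained convergence by adding $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Jung obtained it under weak asymptotic regularity, $x_{n+1}-x_n\rightharpoonup0$, and hence under the perturbed control condition

- (C4) $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$, where $\sigma_n\ge0$ and $\sum\sigma_n<\infty$.

More recent convergence results treat adaptive steps [7] and inexact iterations [4, 10].

One result of [8] needs no regularity. Developing the method of Shioji and Takahashi [13], Jung proves a Banach limit inequality under (C1) alone [8, Theorem 3.4]. For (1.3) it says that $\langle u-q,m-q\rangle\le0$, where $m=\mathrm{LIM}_nx_n$. In fact $m\in F$, by the argument of the nonlinear ergodic theorem [1, 16]. Thus averaging produces a feasible point even when the algorithm diverges. *Which feasible points can it produce, and how far from optimal are they?* Jung's inequality holds at every point of $F$, so it does not decide this. The elementary bound $\limsup\|x_n-q\|\le\|u-q\|$ gives only $\|m-u\|^2\le4\|q-u\|^2$. We know of no earlier treatment of the question.

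We measure the irregularity of the steps by a number $\theta\in[0,1]$:

- (C4)$_\theta$ there is a sequence $\beta_n\ge0$ satisfying (C4) such that $|\alpha_n-\beta_n|\le\theta\alpha_n$ for all $n$.

For $\theta=0$ this is (C4). For $\theta=1$ it always holds, with $\beta_n=0$. Arbitrary steps with $0<a\le(n+1)\alpha_n\le b$ satisfy it with $\theta=(b-a)/(b+a)$ and $\beta_n=2ab/((a+b)(n+1))$. Put
$$d=\operatorname{dist}(u,\overline{\operatorname{aff}}\,F),\qquad F_\theta(u)=\Big\{m\in F:\ \langle u-m,p-m\rangle\le\frac{\theta^2d^2}4\ \text{ for all }p\in F\Big\}.$$

Under (C1), (C2) and (C4)$_\theta$, we prove that every Banach limit of (1.3) lies in $F_\theta(u)$, provided that $\theta<1$ or $\{x_n\}$ is relatively compact (Theorem 3.2). Conversely, for every $F$, $u$ and $\theta$, each point of $F_\theta(u)$ occurs for some $T$ and some such steps (Theorem 3.3). This yields the sharp approximation ratio, which is at most $4/3$ (Corollary 3.4).

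For the general algorithm (1.2), with any $\theta$ and in any dimension, we prove the corresponding inequality for a suitably chosen Banach limit (Theorem 3.6). Finally, we show that for $\theta=1$ in $\ell^2$ some Banach limits of (1.3) can violate the bound $4/3$ (Theorem 3.7).

## 2. Preliminaries and lemmas

We translate the origin so that $0\in F$. Let $V=\overline{\operatorname{span}}\,F$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Then $d=\|Qu\|$. Means of bounded sequences of vectors are understood weakly; for example, $\langle\mathrm{LIM}_nx_n,g\rangle=\mathrm{LIM}_n\langle x_n,g\rangle$. We shall use the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$

The first three lemmas are known.

**Lemma 2.1.** (i) *If $\{x_n\}$ is bounded and $x_{n+1}-Tx_n\to0$, then $\mathrm{LIM}_nx_n\in F$ for every Banach limit.*

(ii) *Let $c^i=(c^i_n)_{n\ge0}$ be finitely supported probability vectors with $\sum_n|c^i_{n+1}-c^i_n|\to0$ as $i\to\infty$. For every free ultrafilter $\omega$, the functional $a\mapsto\lim_{i\to\omega}\sum_nc^i_na_n$ is a Banach limit.*

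*Proof.* (i) Put $m=\mathrm{LIM}_nx_n$ and $\phi(x)=\mathrm{LIM}_n\|x_n-x\|^2$. Then $\phi(x)=\phi(m)+\|x-m\|^2$ and $\phi(Tm)\le\phi(m)$.

(ii) The functional is positive and normalized, and summation by parts gives shift invariance. $\square$

In particular, every weak cluster point of the Cesàro means of a bounded sequence is one of its Banach limits.

**Lemma 2.2.** *If $T$ preserves distances on a set $\Omega\ni0$, then there is a linear isometry on $\overline{\operatorname{span}}\,\Omega$ which agrees with $T$ on $\overline{\operatorname{co}}\,\Omega$.*

*Proof.* Since $T0=0$, the restriction $T|_\Omega$ preserves inner products and extends to a linear isometry. For a convex combination $x=\sum c_ix_i$ of points of $\Omega$,
$$\Big\|Tx-\sum_i c_iTx_i\Big\|^2=\sum_ic_i\|Tx-Tx_i\|^2-\frac12\sum_{i,j}c_ic_j\|x_i-x_j\|^2\le\Big\|x-\sum_i c_ix_i\Big\|^2=0.\qquad\square$$

**Lemma 2.3** (Jacobs–de Leeuw–Glicksberg; see [9, §2.4]). *Let $W$ be an orthogonal operator on a Hilbert space $Y$. Every $y\in Y$ can be written as $y=a+c$, where $a\in\overline{\operatorname{co}}\{W^jy:j\ge0\}$, the orbit $\{W^ja:j\in\mathbb Z\}$ is relatively compact, and $L^{-1}\sum_{j=0}^{L-1}|\langle W^jc,g\rangle|\to0$ for every $g\in Y$.*

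Let $K$ be the union of all compact sets $\Omega$ with $T\Omega=\Omega$, and let $E=\overline{\operatorname{span}}\,K$. Note that $F\subset K$. The ideas in the next lemma go back to Edelstein [5] and Dafermos and Slemrod [3].

**Lemma 2.4.** *The set $K$ is closed and convex. There is an orthogonal operator $U$ on $H$, equal to the identity on $E^\perp$ and having relatively compact orbits, such that $T=U$ on $K$ and $UK=K$. Moreover, $F(U)\cap E=V$ and $PK=F$.*

*Proof.* A nonexpansive surjection of a compact metric space is an isometry. The union of two of the sets $\Omega$ is again such a set, so $T$ maps $K$ isometrically onto itself. Lemma 2.2 gives an orthogonal operator $U$ on $E$ with $U=T$ on $\overline{\operatorname{co}}\,K$. Extend it by the identity on $E^\perp$.

The vectors with relatively compact two-sided orbit form a closed subspace containing $K$ and $E^\perp$, which is therefore $H$. If $x\in\overline{\operatorname{co}}\,K$, the closure $\Omega$ of its orbit satisfies $T\Omega=U\Omega=\Omega$, so $x\in K$. Finally, the mean ergodic projection of $U$ maps $K$ onto $K\cap F(U)=F$. Hence it maps $E$ onto $V$ and coincides with $P$ on $E$. $\square$

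**Lemma 2.5.** *Let $\{x_n\}$ be bounded with $x_{n+1}-Tx_n\to0$. Then, for every Banach limit,*

(i) $\mathrm{LIM}_n|\langle g,x_n\rangle|=0$ *for all $g\in E^\perp$;*

(ii) $\mathrm{LIM}_nU^{-n}x_n\in K$.

*Proof.* Write $\mathrm{LIM}=\int\lim_\omega\,d\nu(\omega)$, where $\nu$ is a probability measure on the compact space of free ultrafilters on $\mathbb N$. Regard $H$ as a subspace of its ultrapower $H_\omega$, on which $T$ acts coordinatewise. For $j\in\mathbb Z$, let $y_j\in H_\omega$ be the class of $(x_{n+j})_n$. Then $Ty_j=y_{j+1}$, so
$$\|y_{j+1}\|\le\|y_j\|,\qquad\|y_{i+1}-y_{j+1}\|\le\|y_i-y_j\|.$$
By shift invariance, the two sides of each inequality have the same integral. Thus all of them are equalities for almost every $\omega$. Fix such an $\omega$.

By Lemma 2.2, $T$ agrees on $\overline{\operatorname{co}}\{y_j\}$ with an orthogonal operator $W$ of $\overline{\operatorname{span}}\{y_j\}$. Write $y_0=a+c$ as in Lemma 2.3 and put $a_j=W^ja$, so that $Ta_j=a_{j+1}$. Let $k_j$ be the orthogonal projection of $a_j$ onto $H$, and let $s_j=\|a_j-k_j\|^2$. Then
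$$\|Tk_j-k_{j+1}\|^2+s_{j+1}=\|Tk_j-Ta_j\|^2\le s_j.$$
A relatively compact orbit of an isometry is recurrent, so the nonincreasing sequence $\{s_j\}$ is constant. Hence $Tk_j=k_{j+1}$ for all $j\in\mathbb Z$, and $T$ maps the compact closure of $\{k_j\}$ onto itself. Therefore $k_j=U^jk_0\in K$. Lemma 2.3 and a finite $\varepsilon$-net now give
$$\frac1L\sum_{j=0}^{L-1}\sup_{g\in Z}|\langle g,y_j-U^jk_0\rangle|\to0\tag{2.2}$$
for every relatively compact set $Z\subset H$.

For $g\in E^\perp$, (2.2) says that the Cesàro means of $|\langle g,y_j\rangle|$ tend to $0$. Each of these means has integral $\mathrm{LIM}_n|\langle g,x_n\rangle|$, so dominated convergence gives (i).

For $g\in H$, let $g_\omega$ be the norm limit of $U^ng$ along $\omega$. By (2.2), the Cesàro means in $j$ of
$$\lim_{n\to\omega}\langle g,U^{-n-j}x_{n+j}\rangle=\langle U^jg_\omega,y_j\rangle$$
tend to $\langle g_\omega,k_0\rangle=\lim_{n\to\omega}\langle g,U^{-n}k_0\rangle\le\sup_{k\in K}\langle g,k\rangle$. Integration gives $\langle g,\mathrm{LIM}_nU^{-n}x_n\rangle\le\sup_{k\in K}\langle g,k\rangle$, and (ii) follows by separation. $\square$

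## 3. Main results

The following assumptions and notation are in force in this section:

- $T:H\to H$ is nonexpansive, $F=F(T)\neq\emptyset$, and $u,x_0\in H$;
- $\theta\in[0,1]$, and $\{\alpha_n\}\subset[0,1)$ satisfies (C1), (C2) and (C4)$_\theta$;
- $t_n=\sum_{j<n}\alpha_j$;
- except in Theorem 3.6, $\{x_n\}$ is generated by (1.3), and the origin is placed at $q=P_Fu$.

For (1.3) we have $\|x_n\|\le\max\{\|x_0\|,\|u\|\}$, and so $x_{n+1}-Tx_n\to0$.

We begin with an auxiliary result. After the rotation $U$ is removed, the iterates follow a projected differential equation on $K$ in the time scale $t_n$.

**Proposition 3.1.** *Suppose that $\theta<1$ or that $\{x_n\}$ is relatively compact, and let $N_i\to\infty$. After passing to a subsequence, there are a bounded Lipschitz curve $z:\mathbb R\to K$ and a measurable function $v:\mathbb R\to E$ such that*

(i) $U^{-N_i}x_{N_i}\to z(0)$;

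(ii) *for almost every $t$, $\ \langle v(t)-z(t)-\dot z(t),z(t)-k\rangle\ge0$ for all $k\in K$;*

(iii) *for almost every $t$, $\ Pv(t)=Pu$ and $\|Qv(t)\|\le\theta d$.*

*Proof.* The proof has four steps.

**Step 1.** We construct $z$ and $v$. Put $y_n=U^{-n}x_n$. We have $x_{n+1}=Tx_n+\frac{\alpha_n}{1-\alpha_n}(u-x_{n+1})$, and $TU^nk=U^{n+1}k$ for $k\in K$. Hence (2.1) gives
$$\|y_{n+1}-k\|^2\le\|y_n-k\|^2+\frac{2\alpha_n}{1-\alpha_n}\langle U^{-n-1}u-y_{n+1},y_{n+1}-k\rangle.\tag{3.1}$$
Let $n_i(0)=N_i$, and let $n_i(t)=\min\{n:t_n\ge t_{N_i}+t\}$ for $t\ne0$. The function $n_i$ is nondecreasing, and $t_{n_i(t)}-t_{N_i}\to t$ locally uniformly. Define
$$y^i(t)=y_{n_i(t)},\qquad v^i(t)=U^{-n_i(t)}u,\qquad b^i(t)=\beta_n/\alpha_n\ \text{ if }\ t_{N_i}+t\in(t_n,t_{n+1}].$$
Summing (3.1), we obtain for fixed $r<t$ and $k\in K$
$$\|y^i(t)-k\|^2\le\|y^i(r)-k\|^2+2\int_r^t\langle v^i-y^i,y^i-k\rangle+o(1).\tag{3.2}$$

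Choose a countable set $K_0\subset K$ which contains $0$ and whose closed span contains every $P_Ey_n$. By (3.1), for a suitable constant $M_k$ the functions $\|y^i(t)-k\|^2-M_k(t_{n_i(t)}-t_{N_i})$ are nonincreasing. By Helly's theorem and a diagonal argument, we may assume that $\|y^i(t)-k\|^2$ converges for all $t\in\mathbb R$ and $k\in K_0$. Then $\|y^i(t)\|^2$ and $\langle y^i(t),k\rangle$ converge as well. Consequently there are bounded measurable functions $z:\mathbb R\to\overline{\operatorname{span}}\,K_0$ and $s:\mathbb R\to[0,\infty)$ such that, for every $t$,
$$P_Ey^i(t)\rightharpoonup z(t),\qquad\|y^i(t)-k\|^2\to\|z(t)-k\|^2+s(t)\quad(k\in E).\tag{3.3}$$
We may also assume that $P_Ev^i\rightharpoonup v$ and $b^i\rightharpoonup b$ in $L^2$ on bounded intervals. Note that $|b^i-1|\le\theta$ and $|b-1|\le\theta$.

**Step 2.** We prove (iii). Fix $J=(r,t]$. Put $c^i_n=\beta_{n-1}$ for $n_i(r)<n\le n_i(t)$, and $c^i_n=0$ otherwise. The sums $\sum_nc_n^i$ are bounded. By (C1) and (C4)$_\theta$, for every bounded sequence $\{a_n\}$,
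$$\sum_n|c^i_{n+1}-c^i_n|\to0,\qquad\int_Jb^i(\tau)a_{n_i(\tau)}\,d\tau=\sum_nc^i_na_n+o(1).\tag{3.4}$$
Let $e=P_Eu-Pu$. Then $\|e\|\le d$ and $P_Ev^i(\tau)=Pu+U^{-n_i(\tau)}e$, so $Pv=Pu$. By Lemma 2.4, $e\perp F(U)$, that is, $e\in\overline{(I-U)H}$. Summation by parts and (3.4) give $\sum_nc^i_nU^{-n}e\to0$. Thus
$$\Big\|\int_JQv\Big\|\le\liminf_i\Big\|\int_J(1-b^i(\tau))U^{-n_i(\tau)}e\,d\tau\Big\|\le\theta d\,|J|.$$
Lebesgue's differentiation theorem yields (iii).

**Step 3.** We show that, with $g=u-P_Eu$,
$$z(t)\in K\ \text{ a.e.},\qquad\int_J|\langle g,y^i\rangle|\to0\ \text{ for every bounded interval }J.\tag{3.5}$$
If $\{x_n\}$ is relatively compact, its cluster set $\Omega$ satisfies $T\Omega=\Omega$. Hence $\operatorname{dist}(y_n,K)=\operatorname{dist}(x_n,K)\to0$, and (3.5) follows.

Suppose instead that $\theta<1$. Then $\sum_nc^i_n\to\int_Jb>0$. By (3.4) and Lemma 2.1(ii), the normalized weights $c^i$ define a Banach limit along every free ultrafilter. Since $b^i\ge1-\theta$ and $\langle g,y_n\rangle=\langle g,x_n\rangle$, Lemma 2.5(i) gives the second assertion. By (3.3), $\int_Jb^iP_Ey^i\rightharpoonup\int_Jbz$, so Lemma 2.5(ii) gives $\int_Jbz\big/\int_Jb\in K$. Shrinking $J$ to a Lebesgue point of $b$ and $bz$ proves the first assertion.

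**Step 4.** We prove (i) and (ii). The functions $P_Ev^i$ take values in one compact set, so $\langle P_Ev^i,y^i-z\rangle\to0$ pointwise and boundedly. Using (3.3) and (3.5), we may pass to the limit in (3.2):
$$\|z(t)-k\|^2+s(t)\le\|z(r)-k\|^2+s(r)+2\int_r^t\big(\langle v-z,z-k\rangle-s\big).\tag{3.6}$$
This holds for all $r<t$ and $k\in K$. For almost every $r$ we may take $k=z(r)$, which gives, for a constant $M$ and all $t>r$,
$$\|z(t)-z(r)\|^2+s(t)-s(r)+2\int_r^ts\le M\int_r^t\|z(\tau)-z(r)\|\,d\tau.\tag{3.7}$$
Put $t=r+\delta$, discard the first term, divide by $\delta$, and integrate in $r$ against a nonnegative test function. The right side tends to $0$ with $\delta$, by continuity of translation in $L^1_{\rm loc}$. Hence $s'+2s\le0$ in the sense of distributions. So $e^{2t}s(t)$ agrees almost everywhere with a nonincreasing function. It is nonnegative and tends to $0$ as $t\to-\infty$, whence $s=0$ almost everywhere.

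For almost every $r$, (3.7) now gives
$$\sup_{r\le\tau\le t}\|z(\tau)-z(r)\|\le M(t-r),\qquad s(t)\le M^2(t-r)^2\qquad(t>r).$$
Such points $r$ approach any given point from the left. Therefore $z$ is Lipschitz, $z(t)\in K$ for every $t$, and $s\equiv0$. Taking $t=0$ and $k=z(0)$ in (3.3) gives (i). Differentiating (3.6) at a Lebesgue point of $v$ where $z$ is differentiable gives (ii). $\square$

We can now locate the Banach limits.

**Theorem 3.2.** *Suppose that $\theta<1$ or that $\{x_n\}$ is relatively compact, as it is when $\dim H<\infty$. Then $\operatorname{dist}(P_Fx_n,F_\theta(u))\to0$, and*
$$\mathrm{LIM}_nx_n\in F_\theta(u)$$
*for every Banach limit.*

*Proof.* Let $N_i\to\infty$, take $z$ and $v$ from Proposition 3.1, and put $w=z+\dot z$. For almost every $t$, part (ii) shows that the function $\tau\mapsto\langle v(t)-w(t),z(\tau)\rangle$ attains its maximum at $\tau=t$. Thus $\langle v-w,\dot z\rangle=0$ almost everywhere; this is the usual orthogonality for projected evolution equations (cf. [2, Chapter III]). Adding it to (ii), we get
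$$\langle v-w,w-p\rangle\ge0,\qquad p\in F.$$
Split this inner product along $V$ and $V^\perp$. By (iii),
$$\langle u-Pw,p-Pw\rangle\le\langle Qv-Qw,Qw\rangle\le\theta d\|Qw\|-\|Qw\|^2\le\frac{\theta^2d^2}4.\tag{3.8}$$
Since $z$ is bounded and $(e^tz)'=e^tw$,
$$Pz(0)=\int_{-\infty}^0e^tPw(t)\,dt.$$
The function $x\mapsto\langle u-x,p-x\rangle$ is convex, and $Pz(0)\in F$ by Lemma 2.4. Jensen's inequality and (3.8) therefore give $Pz(0)\in F_\theta(u)$.

By (i), $Px_{N_i}=PU^{-N_i}x_{N_i}\to Pz(0)$ along a subsequence. As $\{N_i\}$ was arbitrary, $\operatorname{dist}(Px_n,F_\theta(u))\to0$. The first assertion follows because $P_F=P_FP$ and $P_F$ is nonexpansive. The set $F_\theta(u)$ is closed and convex, so it contains $\mathrm{LIM}_nPx_n$. By Lemma 2.1(i), this point equals $\mathrm{LIM}_nx_n$. $\square$

The set $F_\theta(u)$ cannot be reduced for any choice of the data.

**Theorem 3.3.** *Let $F\subset H$ be any nonempty closed convex set, and let $u\in H$, $\theta\in[0,1]$ and $m\in F_\theta(u)$. The steps*
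$$\alpha_n=\frac{1+(-1)^{n+1}\theta}{n+2}$$
*satisfy* (C1), (C2) *and* (C4)$_\theta$. *There is a nonexpansive mapping $T$ with $F(T)=F$ such that, for every $x_0$,*
$$x_n=m+(-1)^n\frac\theta2Qu+o(1).$$
*In particular, all Banach limits of $\{x_n\}$ equal $m$, and its Cesàro means converge strongly to $m$.*

*Proof.* Condition (C4)$_\theta$ holds with $\beta_n=(1-\theta^2)/(n+2)$. Put
$$\zeta=\frac\theta2Qu,\qquad R=P-Q,\qquad D=\overline{\operatorname{co}}\,(F\cup\{m+\zeta,m-\zeta\}),\qquad T=RP_D.$$
Since $RD=D$ and $PD=F$, the reflection $R$ commutes with $P_D$, and $F(T)=D\cap V=F$.

Let $y=m+\zeta$ and $\bar v=Pu+2\zeta$. For $p\in F$,
$$\langle\bar v-y,p-y\rangle=\langle u-m,p-m\rangle-\|\zeta\|^2\le0.$$
Also $\langle\bar v-y,(m-\zeta)-y\rangle=-2\|\zeta\|^2$. Hence
$$\langle\bar v-y,x-y\rangle\le0,\qquad x\in D.\tag{3.9}$$

Put $u_n=R^{n+1}u$ and $p_n=P_DR^nx_n$. Then $R^{n+1}x_{n+1}=p_n+\alpha_n(u_n-p_n)$. Consequently $p_{n+1}-p_n=O(1/n)$ and
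$$\|p_{n+1}-y\|^2\le\|p_n-y\|^2+2\alpha_n\langle u_n-p_n,p_n-y\rangle+O(n^{-2}).$$
We have $\alpha_n+\alpha_{n+1}=2/n+O(n^{-2})$ and $\alpha_nu_n+\alpha_{n+1}u_{n+1}=2\bar v/n+O(n^{-2})$. Adding two consecutive inequalities and using (3.9), we obtain
$$\|p_{n+2}-y\|^2\le\Big(1-\frac4n\Big)\|p_n-y\|^2+O(n^{-2}).$$
By induction, $\|p_n-y\|^2=O(1/n)$. Thus $R^nx_n\to y$, which is the assertion. $\square$

The two theorems give the exact approximation ratio.

**Corollary 3.4.** *Every $m\in F_\theta(u)$, and hence every Banach limit under the hypotheses of Theorem 3.2, satisfies*
$$\|m-q\|\le\frac{\theta d}2,\qquad\|m-u\|^2\le\kappa(\theta)\min_{p\in F}\|p-u\|^2,$$
*where*
$$\kappa(\theta)=1+\frac{2\theta^2}{4-\theta^2+\theta\sqrt{\theta^2+8}}\le\kappa(1)=\frac43.$$
*For every $\theta$, each of the two bounds is attained by the Cesàro limit of a sequence (1.3) in $\mathbb R^2$.*

*Proof.* Recall that $q=0$. We may assume $m\ne0$. Put $\tau=-\langle u,m\rangle/\|m\|^2\ge0$. Taking $p=0$ in the definition of $F_\theta(u)$ gives
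$$(1+\tau)\|m\|^2\le\theta^2d^2/4.$$
This proves the first bound and shows that $\theta>0$. Since $\|Pu\|\ge\tau\|m\|$ and $\|u\|^2=\|Pu\|^2+d^2$,
$$\frac{\|m-u\|^2}{\|u\|^2}=1+\frac{(1+2\tau)\|m\|^2}{\|u\|^2}\le1+\frac{1+2\tau}{\tau^2+4(1+\tau)/\theta^2}.$$
The right side increases with $\theta$. Its maximum over $\tau\ge0$ is attained at $\tau_*=(\sqrt{\theta^2+8}-\theta)/(2\theta)$ and equals $\kappa(\theta)$.

Sharpness is trivial for $\theta=0$. For $\theta>0$, apply Theorem 3.3 with
$$F=[0,\infty)\times\{0\},\qquad u=\big(-\tau,\,2\sqrt{1+\tau}/\theta\big),\qquad m=(1,0)\in F_\theta(u).$$
The choice $\tau=0$ gives equality in the first bound, and $\tau=\tau_*$ gives equality in the second. $\square$

We can also identify the problems on which averaging loses nothing.

**Corollary 3.5.** *$F_\theta(u)=\{q\}$ if and only if $\theta=0$, or $u\in\overline{\operatorname{aff}}\,F$, or $F$ is an affine subspace. In all other cases there are a mapping $T$ with $F(T)=F$ and admissible steps for which the Cesàro means converge strongly to a nonoptimal fixed point.*

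*Proof.* If $\theta d=0$, use Corollary 3.4. If $F=V$ and $m\in F_\theta(u)$, then $\langle u-m,\cdot\rangle$ is bounded above on $V$, so $m=Pu=q$.

Now let $\theta d>0$ and $F\ne V$. By separation, there is $g\in V\setminus\{0\}$ such that $\langle g,\cdot\rangle$ is bounded above on $F$. If this functional is nonnegative on $F$, replace $g$ by $-g$. It then takes a negative value on $F$ and is still bounded above there. Hence $m=P_F(-\varepsilon g)\ne0$ for $\varepsilon>0$, and $\|m\|\le\varepsilon\|g\|$. For $p\in F$ we have $\langle u,p\rangle\le0$, so
$$\langle u-m,p-m\rangle\le\langle u+\varepsilon g,p-m\rangle\le\varepsilon\sup_{x\in F}\langle g,x\rangle+\varepsilon\|g\|\,\|u+\varepsilon g\|.$$
Thus $m\in F_\theta(u)$ for small $\varepsilon$, and Theorem 3.3 applies. $\square$

Next we treat the general algorithm (1.2). Here neither $\theta$ nor the dimension is restricted, but the Banach limit is adapted to the steps.

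**Theorem 3.6.** *Let $A$ be bounded and self-adjoint with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$. Let $f$ be $\rho$-Lipschitz, let $\mu,\gamma\ge0$, and suppose that $\eta=1+\mu\bar\gamma-\gamma\rho>0$. Put $G(x)=(I+\mu A)x-\gamma f(x)-u$. There is a Banach limit, depending only on $\{\alpha_n\}$, such that for every sequence (1.2) the point $m=\mathrm{LIM}_nx_n$ belongs to $F$ and satisfies*
$$\eta\|m-p\|^2+\langle G(p),m-p\rangle\le\frac{\theta^2}{4\eta}\|QG(p)\|^2,\qquad p\in F.\tag{3.10}$$
*In particular, if $h'=\gamma f$ and $x^*$ solves (1.1), then $\|m-x^*\|\le\theta\|QG(x^*)\|/(2\eta)$. For (1.3), inequality (3.10) says precisely that $m\in F_\theta(u)$.*

*Proof.* A translation changes only $u$ and $f$ in (1.2), so we may keep $0\in F$. Fix $p\in F$. For large $n$ we have $\|I-\alpha_n(I+\mu A)\|\le1-\alpha_n(1+\mu\bar\gamma)$, and hence
$$\|x_{n+1}-p+\alpha_nG(p)\|\le(1-\eta\alpha_n)\|x_n-p\|.$$
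Thus $\{x_n\}$ is bounded and $x_{n+1}-Tx_n\to0$. With $a_n=\|x_n-p\|^2$, (2.1) gives
$$a_{n+1}\le(1-\eta\alpha_n)^2a_n-2\alpha_n\langle G(p),x_{n+1}-p\rangle.\tag{3.11}$$

Fix a free ultrafilter $\omega$ and a Banach limit $\Lambda$, and define
$$\mathcal M_n(c_n)=\lim_{N\to\omega}\frac1{t_N}\sum_{n<N}\alpha_nc_n,\qquad\mathrm{LIM}_nc_n=\Lambda_j\mathcal M_n(c_{n+j}).$$
Then $\mathrm{LIM}$ is a Banach limit, so $m\in F$.

By (3.11), $a_{n+1}-a_n\le O(\alpha_n)$. As $\{a_n\}$ is bounded, $\sum_{n<N}|a_{n+1}-a_n|=O(t_N)$. Together with (C1), this shows that $\mathcal M_n(a_{n+j})$ does not depend on $j$. Put $y_j=\mathcal M_n(x_{n+j})$. Comparing an arbitrary $p\in F$ with $p=0$, we see that $Py_j$ does not depend on $j$ either. Therefore $m=Pm=Py_1$.

Let $r^2=\mathcal M_n(\|Qx_{n+1}\|^2)$ with $r\ge0$. Sum (3.11), divide by $t_N$, and use convexity of the squared norm to get
$$\eta(\|m-p\|^2+r^2)\le\eta\mathcal M_n(a_{n+1})\le-\langle G(p),m-p\rangle-\langle QG(p),Qy_1\rangle.\tag{3.12}$$
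By (C4)$_\theta$, the positive functional $c\mapsto\lim_{N\to\omega}t_N^{-1}\sum_{n<N}\beta_nc_n$ is shift invariant. It is thus a multiple of a Banach limit, and it annihilates $\{Qx_{n+1}\}$ by Lemma 2.1(i). Since $|\alpha_n-\beta_n|\le\theta\alpha_n$, it follows that $\|Qy_1\|\le\theta r$.

By (3.12), the left side of (3.10) is at most $\theta r\|QG(p)\|-\eta r^2$. Maximizing over $r$ proves (3.10). The bound on $\|m-x^*\|$ follows from the optimality condition $\langle G(x^*),m-x^*\rangle\ge0$. $\square$

Finally, we show that the hypothesis of Theorem 3.2 cannot be omitted.

**Theorem 3.7.** *There are a nonexpansive mapping on $\ell^2$, an anchor $u\notin F$, steps satisfying* (C1) *and* (C2), *and a weak cluster point $m\in F$ of the Cesàro means of (1.3) such that*
$$\|m-u\|^2\ge\frac{25}{18}\min_{p\in F}\|p-u\|^2.$$

*Proof.* **Step 1.** We construct the space. On the two-dimensional torus, put $\chi_j(t,\varphi)=e^{i(3^jt+\varphi)}$ for $j\ge1$. The finite sums $\sum\varepsilon_j3^j$ with $\varepsilon_j\in\{0,\pm1\}$ are distinct. As in the classical construction of Riesz products [18, Chapter V], the partial products of $\prod_j(1+\operatorname{Re}\chi_j)$ therefore converge weak* to a probability measure $\nu$ with
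$$\int\prod_j\chi_j^{\varepsilon_j}\,d\nu=2^{-\sum|\varepsilon_j|},$$
and all other characters have integral $0$.

Let $\psi(n)=\int e^{int}d\nu$. It vanishes unless $n=\sum\varepsilon_j3^j$ with $\sum\varepsilon_j=0$. For $n\ne0$ this requires at least two nonzero digits, so $0\le\psi(n)\le1/4$. Moreover, $\sum_{|n|\le3^J/2}\psi(n)\le2^J$. Dividing by $3^J$ and letting $J\to\infty$ gives $\nu\{t=0\}=0$.

Regard $Y=L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $W$ be multiplication by $e^{it}$. Then $W$ has no nonzero fixed vector. The unit vectors $e_n=e^{i(nt+\varphi)}$ satisfy
$$\langle e_n,e_{n'}\rangle\le1/4\qquad(n\ne n').\tag{3.13}$$
We work in $H=\mathbb R\oplus Y$, which is isometric to $\ell^2$.

**Step 2.** We define the mapping. Put $r_l=3^{l!}$ for $l\ge1$, and set
$$D=\{w\in Y:\langle w,e_{r_l}\rangle\le1/6\text{ for all }l\},\qquad T(\lambda,w)=\big(\max\{\lambda,\operatorname{dist}(w,D)\},\,WP_Dw\big).$$
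Firm nonexpansiveness of $P_D$ gives
$$|\operatorname{dist}(w,D)-\operatorname{dist}(w',D)|^2+\|P_Dw-P_Dw'\|^2\le\|w-w'\|^2,$$
so $T$ is nonexpansive. If $WP_Dw=w$, this inequality with $w'=0$ gives $w\in D$, and then $w=0$. Hence $F=[0,\infty)\times\{0\}$.

Take $u=(-1,\mathbf 1)$, so that $q=0$ and $\|u-q\|^2=2$. Let $\alpha_n=1/(j+1)$ if $n+1=3^j$ with $j\ge1$, and let $\alpha_n=0$ otherwise. Start from $x_0=0$ and write $x_n=(\lambda_n,w_n)$. By induction, $|\lambda_n|\le1$ and $\|w_n\|\le1$.

**Step 3.** We estimate $w_{r_l}$. Define $g_0=0$ and $g_{n+1}=\alpha_n\mathbf1+(1-\alpha_n)Wg_n$. For $3^J\le n<3^{J+1}$,
$$g_n=\frac{e_n}{J+1}\sum_{j=1}^J\overline{\chi_j}.$$
The functions $\overline{\chi_j}-1/2$ are bounded and mutually orthogonal, so $\|g_n-e_n/2\|\to0$. Since $1/8<1/6$, (3.13) shows that $g_n\in D$ for all large $n\notin\{r_l\}$. For these $n$,
$$\|w_{n+1}-g_{n+1}\|\le(1-\alpha_n)\|w_n-g_n\|.$$
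Applying this for $r_{l-1}<n<r_l$, we obtain for large $l$
$$\|w_{r_l}-g_{r_l}\|\le2\,\frac{(l-1)!+1}{l!+1}\to0.$$
Consequently $\operatorname{dist}(w_{r_l},D)\ge\langle w_{r_l},e_{r_l}\rangle-1/6=1/3+o(1)$.

**Step 4.** We pass to the means. Since $\lambda_{n+1}\ge\max\{\lambda_n,\operatorname{dist}(w_n,D)\}-2\alpha_n$,
$$\lambda_n\ge\operatorname{dist}(w_{r_l},D)-\frac{2l}{l!}\qquad(r_l<n\le3^lr_l).$$
Let $m$ be a weak cluster point of the Cesàro means of lengths $3^lr_l$. By Lemma 2.1, $m\in F$. Thus $m=(\lambda,0)$ with $\lambda\ge1/3$, and
$$\|m-u\|^2\ge\Big(\frac43\Big)^2+1=\frac{25}{18}\|u-q\|^2.\qquad\square$$

**Remark 3.8.** (1) The zero steps in Theorem 3.7, and in Theorem 3.3 for $\theta=1$, may be replaced by a positive summable sequence. Indeed, the modified iterates satisfy $\|x_{n+1}-x'_{n+1}\|\le(1-\alpha_n)\|x_n-x'_n\|+O(|\alpha_n-\alpha_n'|)$, so $x_n-x_n'\to0$ by [8, Lemma 2.5].

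(2) With $u=0$, Theorem 3.2 applies to the minimum-norm algorithm of [8, Corollary 3.9]. Under (C1) and (C2), and without weak asymptotic regularity, every Banach limit is a fixed point of norm at most $2/\sqrt3$ times the minimum, provided that $\theta<1$ or the space is finite dimensional.

(3) For $\theta=1$ in infinite dimensions, Theorems 3.3 and 3.6 show that $F_1(u)$ is still exactly the set of attainable limits among sequences (1.3) whose Banach limits all coincide. We have not determined the best ratio for arbitrary Banach limits in this case. It lies between $25/18$ and $4$.
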